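# Distributed regression estimation with dependent incomplete data: an exact convergence condition and the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies distributed linear regression over a jointly connected network in which every regressor entry below a known threshold is lost. Wang, Lin and Hong obtained almost sure convergence for regressors with independent entries. Here the entries may be dependent and complete rows need never occur. We assume finite second moments, collective excitation, and a known envelope $e^{-u(\omega)}$ for the Fourier transform of the pairwise dependence. A distributed gradient algorithm is shown to converge almost surely whenever $\int_1^\infty u(\omega)\omega^{-2}\mathrm d\omega=\infty$. In dimension at least nine, with one uncensored entry, this condition is also necessary for any estimator to be consistent on the model class. In that setting the algorithm attains the centralized minimax mean square error up to a factor independent of time. The rate is evaluated for Gaussian and exponential envelopes, and regret bounds follow.

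**Keywords** multi-agent systems, time-varying network, non-ignorable missing data, dependent regressors, minimax rate

## 1 Introduction

In distributed estimation, agents learn a common parameter from their own measurements and from the messages of their neighbors. Gradient and consensus methods for this task are well developed when the measurements are complete [1–3], and regressors missing completely at random have also been treated [4].

A sensor with a dead zone loses data in a non-ignorable way, because an entry disappears exactly when it is small. For this mechanism, Wang, Lin and Hong [5] proposed the distributed adaptive gradient-based algorithm (DAGA). Their main theorem [5, Theorem 3] gives almost sure convergence over jointly connected networks. The limit is identified with the true parameter by using independence of the regressor entries. For correlated entries, even Gaussian ones, the limit is in general wrong (Example 2).

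Several remedies are known in the centralized setting. Discarding incomplete rows [6] works if complete rows occur, but their probability may be zero or exponentially small in the dimension. An auxiliary regression model handles a single censored covariate [7]. Exactly Gaussian vectors can be learned from observed pairs with polynomially many samples [8]. When the missing entries are only known to lie in intervals, recent work describes the set of compatible parameters [9, 10]. To our knowledge, it has not been determined how much nonparametric dependence still allows exact recovery, or at what rate.

Our approach is to extrapolate across the dead zone. Extrapolation has been studied for analytic functions [11, 12], for truncated densities [13], and in the missingness rate of a stochastic gradient [14]. Quasi-analyticity is used for identification in [15], and the link between optimal recovery and minimax risk is developed in [16]. The additional difficulty in regression is that the response carries information about the lost entries, which a lower bound must neutralize.

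The contributions are the following.

(i) We replace independence by a Fourier bound on pairwise dependence, with a known profile $u$, and we replace local strong convexity by collective excitation. Almost sure convergence holds under the integral condition (3), without complete rows and without square-summable step-sizes (Theorem 1).

(ii) In dimension at least nine, with one uncensored entry, condition (3) is necessary and the algorithm has the minimax rate in time for every profile (Theorems 2 and 3). For the Gaussian profile $u=\tau^2\omega^2/2$ and threshold $\theta$, the optimal mean square error has exact order $k^{-1}(\log k)^{-3/2}\exp(2\theta\sqrt{\log k}/\tau)$ (Theorem 4).

(iii) Suppose the regressors have bounded fourth moments and contain an independent isotropic Gaussian component of known size. Then the dependence and excitation conditions hold automatically, and the error bound is polynomial in the dimension (Corollary 1).

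Section 2 collects preliminaries, and Section 3 presents the problem and the algorithm. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Convex and Fourier analysis

The projection $P_X$ onto a closed convex set $X$ is nonexpansive, and
$$\|P_X(x)-y\|^2\le\|x-y\|^2-\|P_X(x)-x\|^2,\qquad y\in X.\tag{1}$$

Fix $\theta>0$, and write $I=(-\theta,\theta)$, $O=\mathbf R\setminus I$ and $\hat f(\omega)=\int e^{\mathrm i\omega x}f(x)\mathrm dx$. A *profile* is a nondecreasing function $u:[0,\infty)\to[0,\infty)$ with $e^{-u}$ integrable. For real $f\in L^1(\mathbf R)$ put
$$\|f\|_u=\max\Big\{\sup_\omega e^{u(|\omega|)}|\hat f(\omega)|,\ \int_Ox^2|f|\Big\}.$$
By Fourier inversion, the functions with $\|f\|_u\le1$ are uniformly bounded and equicontinuous. All our rates are expressed through
$$\Delta_k=\sup\Big\{\int_Ixf:\ \|f\|_u\le1,\ \int_O|xf|\le k^{-1/2}\Big\},\qquad k\ge1.\tag{2}$$
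This is the largest first moment that can hide in the dead zone while remaining nearly invisible outside it. The next two lemmas are proved in Appendix A.

**Lemma 1.** The sequence $\Delta_k$ is positive, finite and nonincreasing, and $\sqrt k\Delta_k$ is nondecreasing. It tends to zero if
$$\int_1^\infty\frac{u(\omega)}{\omega^2}\,\mathrm d\omega=\infty.\tag{3}$$
If (3) fails, there is an odd $f$ vanishing on $O$ with $\|f\|_u\le1$ and $\int_Ixf>0$.

**Lemma 2.** For each $k$ there is a Borel function $Q^{(k)}$, vanishing on $I$, such that for all $x$ and all $f$ with $\|f\|_u<\infty$,
$$|Q^{(k)}(x)|\le(1+\sqrt k\Delta_k)|x|,\qquad\Big|\int(x-Q^{(k)}(x))f(x)\mathrm dx\Big|\le\Delta_k\|f\|_u.$$

### 2.2 Graph theory

There are $N$ agents. At time $k$ they communicate with nonnegative weights $W(k)=[w_{ij}(k)]$, and $(j,i)$ is an edge when $w_{ij}(k)>0$. We use the standard network conditions, as in [1, 5].

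**Assumption 1.** Each $W(k)$ is doubly stochastic. Its diagonal entries and its nonzero entries are at least $c\in(0,1)$.

**Assumption 2.** The union of the graphs over any $\kappa$ consecutive times is strongly connected.

## 3 Problem formulation and algorithm

### 3.1 Problem formulation

The unknown $\xi^*$ lies in a known compact convex set $X\subset\mathbf R^M$, whose elements have norm at most $C_x$. At time $k\ge0$, agent $i$ observes the row $(\bar A_k^i,y_k^i)$ given by
$$y_k^i=(A_k^i)^\top\xi^*+b_k^i,\qquad\bar A_k^{ij}=o_k^{ij}A_k^{ij},\qquad o_k^{ij}=\mathbb I(|A_k^{ij}|\ge\theta^{ij}).$$
The thresholds $\theta^{ij}\in[0,\theta]$ are known. The laws of the regressors and noises are unknown and may differ between agents.

**Assumption 3.** The agents' data streams are independent, and each stream $(A_k^i,b_k^i)_{k\ge0}$ is i.i.d. The noise is centered and independent of the regressor. The second moments of $A_k^{ij}$ and $b_k^i$ are at most $K$.

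**Assumption 4.** For a known profile $u$, some $L\ge0$, all $i$, and all $j\ne l$ with $\theta^{il}>0$,
$$\mathbb E\Big|\mathbb E\big[e^{\mathrm i\omega A_k^{il}}\mid\bar A_k^{ij}\big]-\mathbb Ee^{\mathrm i\omega A_k^{il}}\Big|\le Le^{-u(|\omega|)},\qquad\omega\in\mathbf R.$$

This assumption restricts only the dependence within pairs. Independent entries satisfy it with $L=0$, whatever their marginal laws.

We use instruments in the spirit of Gini regression [17]. Fix one of the following test functions $\varphi$, with values in a Hilbert space $\mathcal H$:

- the *scalar* one, $\varphi_0(x)=\frac12+\frac1\pi\arctan x$, with $\mathcal H=\mathbf R$;
- the *full* one, $\varphi_1(x)=\mathbb I(\,\cdot\le x)$, with $\mathcal H=L^2\big(\mathrm dt/(\pi(1+t^2))\big)$.

In both cases $\langle\varphi(x),1\rangle=\varphi_0(x)$. Define
$$z_k^{ij}=o_k^{ij}o_{k-1}^{ij}\big(\varphi(\bar A_k^{ij})-\varphi(\bar A_{k-1}^{ij})\big),\qquad R^i_{jl}=\mathbb E[z_k^{ij}A_k^{il}].$$
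We regard $R^i$ as a map $\mathbf R^M\to\mathcal H^M$, with adjoint $(R^i)^\top$ and norm $\|R^i\|^2=\sum_{j,l}\|R^i_{jl}\|^2$. Then
$$\|z_k^{ij}\|\le1,\qquad\mathbb Ez_k^{ij}=0,\qquad\mathbb E[z_k^iy_k^i]=R^i\xi^*,\qquad\|R^i\|^2\le M^2K.$$
With primes denoting an independent copy, symmetrization gives
$$\langle R^i_{jj},1\rangle=\tfrac12\mathbb E\big[oo'(\varphi_0(A)-\varphi_0(A'))(A-A')\big],\qquad(A,o)=(A_k^{ij},o_k^{ij}).\tag{4}$$

**Assumption 5.** For some $\mu>0$ and all $\delta\in\mathbf R^M$, $\sum_i\|R^i\delta\|^2\ge\mu\|\delta\|^2$.

### 3.2 Distributed extrapolating gradient algorithm

The off-diagonal entries of $R^i$ involve lost values, which we replace by means of Lemma 2. Let $k_0=1$, and let $k_{n+1}$ be the first $k$ with $\Delta_k\le\Delta_{k_n}/2$ (infinite if there is none). Put $Q_k=Q^{(k_n)}$ for $k_n\le k<k_{n+1}$, and
$$Z^i_{k,jl}=\begin{cases}z_k^{ij}\bar A_k^{il},&l=j\text{ or }\theta^{il}=0,\\ z_k^{ij}Q_k(\bar A_k^{il}),&\text{otherwise}.\end{cases}$$

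**Algorithm 1** Distributed extrapolating gradient algorithm (DEGA). Start from $\xi_1^i\in X$, $R_0^i=0$ and $r_0^i=0$. For $k\ge1$:

1. $R_k^i=(1-1/k)R_{k-1}^i+Z_k^i/k$;
2. $r_k^i=(1-1/k)r_{k-1}^i+z_k^iy_k^i/k$;
3. $v_k^i=\sum_jw_{ij}(k)\xi_k^j$;
4. $d_k^i=(R_k^i)^\top(R_k^iv_k^i-r_k^i)/(1+\|R_k^i\|^2)$;
5. $\xi_{k+1}^i=P_X(v_k^i-\iota_kd_k^i)$.

**Remark 1.** As in DAGA, an agent transmits only its current estimate. Local filter memory is $O(M^2)$ with the scalar test function and grows linearly in $k$ with the full one. The functions $Q_k$ depend only on $\theta$ and $u$, and Appendix E gives an explicit choice for the Gaussian profile.

## 4 Main results of DEGA

We first prove convergence, then show that the condition and the rate are optimal, and finally evaluate the rate and the regret. The longer proofs are in the appendices.

### 4.1 Convergence analysis

The first lemma controls the filters. Its proof is in Appendix B.

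**Lemma 3.** Under Assumptions 3 and 4,
$$\mathbb E\|R_k^i-R^i\|^2+\mathbb E\|r_k^i-R^i\xi^*\|^2\le C_0M^2\Delta_k^2,$$
where $C_0$ depends only on $\theta,u,K,L,C_x$. If (3) holds, then $R_k^i\to R^i$ and $r_k^i\to R^i\xi^*$ almost surely.

The second lemma is a pathwise contraction, proved in Appendix C. Let $e_k$ stack the errors $\xi_k^i-\xi^*$, and set
$$\epsilon_k=\sum_i\big(5C_x\|R_k^i-R^i\|+\|r_k^i-R^i\xi^*\|\big),\qquad\alpha=\frac{c\mu}{260N^4\kappa(1+M^2K)}<1.$$

**Lemma 4.** Under Assumptions 1–3 and 5, suppose $\iota_t\in(0,1]$ for $k\le t<k+\kappa$, and let $\bar\iota_k$ be the largest of these steps. Then
$$\|e_{k+\kappa}\|\le(1-\alpha\bar\iota_k)\|e_k\|+\bar\iota_k\sum_{t=k}^{k+\kappa-1}\epsilon_t.$$

**Theorem 1.** Let Assumptions 1–5 and (3) hold. If $\iota_k\in(0,1]$ for all large $k$ and $\sum_k\iota_k=\infty$, then $\xi_k^i\to\xi^*$ almost surely for every agent $i$.

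*Proof.* By Lemma 3, $\epsilon_k\to0$ almost surely. Fix such a path and $\eta>0$. For large $k$ the sum in Lemma 4 is at most $\alpha\eta$, so
$$(\|e_{k+\kappa}\|-\eta)_+\le(1-\alpha\bar\iota_k)(\|e_k\|-\eta)_+.$$
Along each residue class modulo $\kappa$ we have $\sum\bar\iota_k=\infty$. Hence $\limsup_k\|e_k\|\le\eta$. ∎

**Theorem 2.** Under Assumptions 1–5, DEGA with $\iota_k\equiv1$ satisfies
$$\mathbb E\|\xi_k^i-\xi^*\|^2\le C\Delta_k^2\qquad\text{for all }i\text{ and }k\ge1.$$
For fixed $\theta,u,K,L,C_x$, the constant $C$ is polynomial in $M,N,\kappa,1/c,1/\mu$.

*Proof.* Put $a_k=(\mathbb E\|e_k\|^2)^{1/2}$ and $C_1=(5C_x+1)NM\sqrt{C_0}$. Lemmas 3 and 4 give $a_{k+\kappa}\le(1-\alpha)a_k+\kappa C_1\Delta_k$. With $n=\lfloor(k-1)/\kappa\rfloor$, it follows that
$$a_k\le2C_x\sqrt N(1-\alpha)^n+\kappa C_1\sum_{m=1}^n(1-\alpha)^{m-1}\Delta_{k-m\kappa}.$$
By Lemma 1, $\Delta_{k-m\kappa}\le2m\kappa\Delta_k$ and $\Delta_1\le(n+1)\kappa\Delta_k$. Since $(n+1)(1-\alpha)^n\le1/\alpha$,
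$$a_k\le\Big(\frac{2C_x\sqrt N\kappa}{\alpha\Delta_1}+\frac{2\kappa^2C_1}{\alpha^2}\Big)\Delta_k.\qquad∎$$

### 4.2 Necessity and optimality

The converse applies to all estimators, including those run at a fusion center. Its proof is in Appendix D.

**Theorem 3.** Let $M\ge9$ and $0\in\operatorname{int}X$. Let $\theta^{i1}=0$ and $\theta^{ij}=\theta$ for $j\ge2$. Fix any profile $u$ and constants $L>0$, $K\ge5\theta^2$ and $0<\mu\le(\theta\arctan\theta/(8\pi))^2$. Let $\mathcal M$ be the class of models with $\xi^*\in X$ that satisfy Assumptions 3–5.

(a) There is $c_0>0$, independent of $k$, such that every estimator $\hat\xi_k$ based on the first $k$ rows of all agents satisfies
$$\sup_{\mathcal M}\mathbb E\|\hat\xi_k-\xi^*\|^2\ge c_0\Delta_k^2.$$

(b) If (3) fails, then $\mathcal M$ contains two models with different parameters and the same law of all observations.

Thus a strongly consistent estimator on $\mathcal M$ exists if and only if (3) holds. Moreover, the minimax risk has order $\Delta_k^2$, and every agent of DEGA attains it.

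### 4.3 Explicit rates and online analysis

The next theorem is proved in Appendix E.

**Theorem 4.** Let $\tau,a>0$ and $k\to\infty$.

(a) If $u(\omega)=\tau^2\omega^2/2$, then
$$\Delta_k^2\asymp\frac{\exp(2\theta\sqrt{\log k}/\tau)}{k(\log k)^{3/2}}.\tag{5}$$

(b) If $u(\omega)=a\omega$, then $\Delta_k^2=k^{-\gamma+o(1)}$, where
$$\gamma=\frac2\pi\arcsin\frac1{\cosh(\pi\theta/(2a))}.$$

For a broad family of regressors, Assumptions 4 and 5 need not be checked at all, as Appendix F shows.

**Corollary 1.** Let Assumptions 1–3 hold with $\mathbb E(A_k^{ij})^4\le K^2$. Suppose $A_k^i=B_k^i+\tau\Gamma_k^i$, where $\Gamma_k^i$ is standard Gaussian and independent of the otherwise arbitrary vector $B_k^i$. Run DEGA with $u=\tau^2\omega^2/2$, the full test function and $\iota_k\equiv1$. Then every agent converges almost surely to $\xi^*$. For $k\ge2$, its mean square error is at most the right side of (5) times a polynomial in $M,N,\kappa,1/c$, with coefficients depending on $\theta,\tau,K,C_x$.

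By contrast, already for $B_k^i=0$ and $\theta^{ij}=\theta$, a complete row takes exponentially many samples in $M$ to appear. The degree of our polynomial is large and has not been optimized.

To measure online performance, let $g(\xi)=\sum_j\mathbb E(y_0^j-(A_0^j)^\top\xi)^2$ be the complete-data cost. The average regret of agent $i$ is $\mathcal R(T)=T^{-1}\sum_{k=1}^T\mathbb E[g(\xi_k^i)-g(\xi^*)]$.

**Corollary 2.** In the setting of Theorem 2,
$$\mathcal R(T)=O\Big(\frac{e^{2\theta\sqrt{\log T}/\tau}}{T\log T}\Big)\ \text{ if }u=\frac{\tau^2\omega^2}2,\qquad\mathcal R(T)\le T^{-\gamma+o(1)}\ \text{ if }u=a\omega.$$
If $L=0$, taking $Q_k=0$ gives $\mathcal R(T)=O(\log T/T)$ without knowledge of $\mu$.

*Proof.* We have $g(\xi)-g(\xi^*)\le NMK\|\xi-\xi^*\|^2$, so the first two bounds follow by summing Theorems 2 and 4. If $L=0$ and $Q_k=0$, the filters are unbiased with mean square error $O(1/k)$. The proof of Theorem 2 then applies with $k^{-1/2}$ in place of $\Delta_k$. ∎

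## 5 Examples

Three analytic examples illustrate the assumptions.

**Example 1** (independent entries). Here $L=0$ for every profile and $R^i$ is diagonal. By (4), Assumption 5 holds exactly when each entry is observed with a nondegenerate law by at least one agent. This includes independent entries whose observed parts are centered with positive variance, the situation analyzed in [5]. The step-sizes of [5] are also covered by Theorem 1.

Diagonal covariance alone does not make DAGA recover $\xi^*$. Take thresholds $1$, $\xi^*=(0,1)$, and $A$ uniform on $\{\pm(2,\frac12),\pm(1,-1)\}$. The covariance is diagonal, but the DAGA cost $\mathbb E(y-\bar A^\top\xi)^2$ is minimized at $(\frac14,\frac54)$.

**Example 2** (correlated Gaussian entries). Let $A$ be standard bivariate Gaussian with correlation in $(0,1)$, and take thresholds $\theta$ and $\xi^*=(0,1)\in\operatorname{int}X$. The function $x\mapsto\mathbb E[\bar A^1\mid A^2=x]$ is odd and strictly increasing. Hence
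$$\mathbb E[\bar A^1(y-\bar A^\top\xi^*)]=\mathbb E[\bar A^1A^2\mathbb I(|A^2|<\theta)]>0,$$
and $\xi^*$ does not minimize the DAGA cost.

For any Gaussian regressor with covariance $\Sigma\succeq\tau^2\mathrm{Id}$, Assumption 4 holds with the Gaussian profile. Conditional means are affine, so $R_{jl}=R_{jj}\Sigma_{jl}/\Sigma_{jj}$. Thus Assumption 5 holds, and DEGA converges even with the scalar test function.

**Example 3** (the boundary). In the setting of Theorem 3, DEGA is strongly consistent for $u=\omega/\log(e+\omega)$. No estimator is consistent on the class for $u=\omega/\log^2(e^2+\omega)$.

## 6 Conclusion

Distributed regression with threshold-censored data remains solvable for dependent regressors, even without complete rows. On the classes of Theorem 3, the integral (3) decides solvability and $\Delta_k^2$ is the optimal rate in time. The optimal dependence on $M$ and $N$, adaptation to an unknown profile, and a lower bound for the smaller class of Corollary 1 remain open.

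## Appendix A Proofs of Lemmas 1 and 2

*Lemma 1.* Finiteness follows from uniform boundedness. Let $\chi\ge0$ be an even Schwartz function with $\chi(0)>0$ and $\hat\chi$ supported in $[-1,1]$. A small multiple of $x\chi(x)$ shows that $\Delta_k>0$. The feasible sets in (2) decrease with $k$. If $f$ is feasible for $k$, then $\sqrt{k/k'}f$ is feasible for $k'\ge k$. This proves both monotonicity claims.

Suppose $\Delta_k\not\to0$, and choose feasible $f_k$ with $\int_Ixf_k$ bounded away from zero. By the Arzelà–Ascoli theorem a subsequence converges uniformly on $I$, while $\int_O|f_k|\to0$. Its $L^1$ limit $f$ is bounded, nonzero and supported in $\bar I$, and $|\hat f|\le e^{-u}$. The Paley–Wiener theorem [18] states that a nonzero $L^2$ function vanishing on a half-line satisfies $\int|\log|\hat f||/(1+\omega^2)\,\mathrm d\omega<\infty$. So (3) fails.

If (3) fails, we use Ingham's construction [19]. The integers $N_n=\lceil u(2^{n+1})+\log(1+2^{n+1})\rceil$ satisfy $\sum_nN_n2^{-n}<\infty$. Choose $n_0$ with $e\sum_{n\ge n_0}N_n2^{-n}<\theta$. Let $q$ be the convolution, over $n\ge n_0$, of $N_n$ uniform densities on $[-e2^{-n},e2^{-n}]$. It is even and supported in $I$, and $|\hat q(\omega)|\le e^{-N_n}$ for $2^n\le|\omega|<2^{n+1}$, $n\ge n_0$. Hence $(1+|\omega|)|\hat q|\le Ce^{-u}$, and $f=-q'/C$ has the required properties. ∎

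*Lemma 2.* By homogeneity,
$$\Big|\int_Ixf\Big|\le\Delta_k\max\Big\{\|f\|_u,\ \sqrt k\int_O|xf|\Big\}.$$
Embed $f$ as $(f,xf|_O)$ in $\{\|f\|_u<\infty\}\times L^1(O)$, equipped with this maximum norm. The Hahn–Banach theorem gives
$$\int_Ixf=\ell(f)+\int_Oh(x)xf(x)\mathrm dx,\qquad|\ell(f)|\le\Delta_k\|f\|_u,\qquad|h|\le\sqrt k\Delta_k.$$
Take $Q^{(k)}(x)=x(1+h(x))$ on $O$, and zero on $I$. ∎

## Appendix B Proof of Lemma 3

We omit the agent index. For $k_n\le s<k_{n+1}$ put $\beta_s=\sqrt{k_n}\Delta_{k_n}$. Then $\Delta_{k_n}\le2\Delta_s$, $\beta_s\le\sqrt s\Delta_s$ and $\mathbb E\|Z_{s,jl}\|^2\le K(1+\beta_s)^2$.

*Bias.* If $l=j$ or $\theta^l=0$, then $Z_{s,jl}=z_s^jA_s^l$ is unbiased. Otherwise, take a unit vector $v\in\mathcal H$ and let $\zeta=\mathbb E[\langle z_s^j,v\rangle\mid A_s]$. This is a centered function of $\bar A_s^j$, bounded by one.

By Assumption 4, the signed measure $B\mapsto\mathbb E[\zeta\mathbb I(A_s^l\in B)]$ has Fourier transform bounded by $Le^{-u}$. It therefore has a density $f$, and $\|f\|_u\le K+L$. Since $Q_s(\bar A_s^l)=Q_s(A_s^l)$, Lemma 2 gives
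$$|\langle\mathbb EZ_{s,jl}-R_{jl},v\rangle|=\Big|\int(Q_s(x)-x)f(x)\mathrm dx\Big|\le2(K+L)\Delta_s.$$
Averaging and using $\Delta_s\le\sqrt{k/s}\,\Delta_k$ yields $\|\mathbb ER_{k,jl}-R_{jl}\|\le4(K+L)\Delta_k$.

*Variance.* Terms whose times differ by at least two are independent. Therefore
$$\mathbb E\|R_{k,jl}-\mathbb ER_{k,jl}\|^2\le\frac{3K(1+\sqrt k\Delta_k)^2}k,\qquad\mathbb E\|r_k-R\xi^*\|^2\le\frac{3MK(MC_x^2+1)}k.$$
Together with $k^{-1/2}\le\Delta_k/\Delta_1$, this proves the mean square bound.

*Almost sure convergence.* The choice of $k_n$ gives
$$\sum_s\frac{\beta_s^2}{s^2}\le2\sum_n\Delta_{k_n}^2\le\frac83\Delta_1^2.$$
Apply Kolmogorov's strong law in Hilbert space separately to even and odd times. It shows that $R_k-\mathbb ER_k\to0$ and $r_k\to R\xi^*$ almost surely. Under (3) the bias also tends to zero. ∎

## Appendix C Proof of Lemma 4

Let $H^i=(R^i)^\top R^i/(1+\|R^i\|^2)$. Then $0\preceq H^i\preceq\mathrm{Id}$ and $\sum_iH^i\succeq\mu'\mathrm{Id}$, where $\mu'=\mu/(1+M^2K)$. The map $R\mapsto R/\sqrt{1+\|R\|^2}$ is 1-Lipschitz and takes values in the unit ball. Since $\|v_t^i-\xi^*\|\le2C_x$, it follows that
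$$\sum_i\|d_t^i-H^i(v_t^i-\xi^*)\|\le\sum_i\big(4C_x\|R_t^i-R^i\|+\|R_t^i\xi^*-r_t^i\|\big)\le\epsilon_t.$$

Consider the ideal iteration started at $x_k^i=\xi_k^i$:
$$p_t^i=\sum_jw_{ij}(t)x_t^j,\qquad\hat x_t^i=p_t^i-\iota_tH^i(p_t^i-\xi^*),\qquad x_{t+1}^i=P_X(\hat x_t^i).$$
Each step is nonexpansive in the stacked norm. After $\kappa$ steps, the actual and ideal iterates therefore differ by at most $\bar\iota_k\sum_t\epsilon_t$. It remains to show that the ideal error contracts.

Let $D_t$ be the decrease of $\sum_i\|x_t^i-\xi^*\|^2$ in step $t$. Double stochasticity, $\iota_tH^i\preceq\mathrm{Id}$ and (1) give
$$D_t\ge\sum_{i,j}w_{ij}(t)\|x_t^j-p_t^i\|^2+\iota_t\sum_i\langle H^i(p_t^i-\xi^*),p_t^i-\xi^*\rangle+\sum_i\|x_{t+1}^i-\hat x_t^i\|^2.$$
In particular $\|x_{t+1}^i-x_t^i\|\le3\sqrt{D_t/c}$.

Put $D=\sum_{t=k}^{k+\kappa-1}D_t$ and $\rho=\sqrt{\kappa D/c}$. Each agent stays within $3\rho$ of its starting point, and the two ends of an active edge are within $2\rho$ of each other. By Assumption 2, $\|x_k^i-x_k^j\|\le8(N-1)\rho$ for all $i,j$. Hence $\|p_t^i-x_k^j\|\le8N\rho$ throughout the window.

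Choosing $t$ with $\iota_t=\bar\iota_k$, we get for every $j$
$$\mu'\|x_k^j-\xi^*\|^2\le2\sum_i\langle H^i(p_t^i-\xi^*),p_t^i-\xi^*\rangle+128N^3\rho^2\le\frac{130N^3\kappa D}{c\,\bar\iota_k}.$$
Summing over $j$ gives $D\ge2\alpha\bar\iota_k\|e_k\|^2$. So the ideal error contracts by a factor of at most $\sqrt{1-2\alpha\bar\iota_k}\le1-\alpha\bar\iota_k$. ∎

## Appendix D Proof of Theorem 3

We build two models in which the lost entries exactly cancel a change of the first coefficient.

**Step 1: a coupling.** Suppose $U$ has a density on $I$ and mean $m$. Then $U$ can be coupled with variables $V,V'$, each symmetric and valued in $I$, so that
$$U+V=m+V'.\tag{D1}$$
This is a bounded form of a theorem of Rubin and Sellke [20], and we include the argument.

Let $P$ be the law of $U-m$. It is a mixture of the centered laws on two points $\{a,-b\}$, where $a,b>0$ and $a+b<2\theta$. The mixing measure is $(a+b)P(\mathrm da)P(-\mathrm db)/\mathbb E(U-m)_+$. Given $(a,b)$, let $V$ be uniform on $J=[-\frac{a+b}2,\frac{a+b}2)$. Put $V'=V+a$ if this lies in $J$, and $V'=V-b$ otherwise. Then $V'$ is uniform on $J$, and $V'-V$ has the centered law on $\{a,-b\}$. Set $U=m+V'-V$.

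**Step 2: the models.** Choose $f$ feasible in (2) with $\int_Ixf\ge\Delta_k/2$. Replacing $f$ by its odd part preserves these properties, so assume $f$ is odd.

On $O$, the function $\frac{\theta^2}4|f(x)|(1+\sqrt k/|x|)$ has mass at most $1/2$ and second moment at most $\theta^2/2$. Complete it to an even probability density $p$ on $O$ by adding uniform mass on $\{\theta\le|x|\le2\theta\}$. Then $\int x^2p\le5\theta^2$.

Let $g=\eta f$, where $\eta>0$ is small and independent of $k$. Put $h=g/p$ on $O$, with $0/0=0$. Then $h$ is odd and
$$|h|\le\frac{4\eta}{\theta^2},\qquad\int_Oh^2p\le\frac{4\eta^2}{\theta^2k}.\tag{D2}$$
Take $\eta\le L$ small enough that $|h|\le1/2$ and $|g|\le1/(2\theta)$.

Let $U$ have density $1/(2\theta)+g$ on $I$. Its mean satisfies $m\ge\eta\Delta_k/2$. Let $V,V'$ be as in (D1). Independently, let $(Y_1,Y_2)$ have density
$$p(y_1)p(y_2)\Big[1+\frac{h(y_1)+h(y_2)+h(y_1)h(y_2)}2\Big].$$
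The bracket equals $\frac12[1+(1+h(y_1))(1+h(y_2))]$, so it is at least $1/2$.

In model $\sigma\in\{+1,-1\}$, all agents generate their regressors as follows. Draw an independent fair sign $S$, and put $s=\sigma S$ and $A^1=\theta S$. Entries $2,\dots,9$ are a uniformly random permutation of the eight numbers in four pairs:

- the lost pair $(sU,sV)$;
- the observed pair $(sY_1,sY_2)$;
- two independent filler pairs. Each is, with equal probability, a draw from $p\otimes p$ or a fresh copy of $(U,V)$ multiplied by a fresh fair sign.

Any further entries are independent and uniform on $\{\pm\theta\}$. The noise has any fixed admissible law. The parameter is
$$\xi^\sigma=\beta(-\sigma m/\theta,1,\dots,1,0,\dots,0),$$
with eight ones, where $\beta>0$ is such that $X$ contains the ball of radius $3\beta$ about the origin. Assumption 3 holds.

**Step 3: Assumption 4.** Let $\nu_0$ be the average of the uniform law on $I$ and the law of $V$, and put $\nu=(\nu_0+p)/2$. For $2\le l\le9$, averaging over the eight positions shows that
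$$\operatorname{Law}(A^l\mid S)=\nu+sg/8.\tag{D3}$$

The number $n$ of observed entries among the eight equals $2,4,6$ with probabilities $\frac14,\frac12,\frac14$. Hence $\mathbb En(n-1)=\mathbb En(8-n)=14$. Out of the 56 ordered pairs of positions, those with an observed first member thus contribute the baseline $14\,p\otimes p+14\,p\otimes\nu_0$.

Write $g_I,g_O$ for the restrictions of $g$. After averaging over $s$, only four ordered pairs deviate from the baseline. The two orderings of $(sY_1,sY_2)$ each add $\frac12g_O\otimes g_O$. The pairs $(sY_1,sU)$ and $(sY_2,sU)$ each add $\frac12g_O\otimes g_I$. Therefore, for distinct $j,l\in\{2,\dots,9\}$,
$$\operatorname{Law}(A^j,A^l)\big|_{O\times\mathbf R}=\tfrac12\,p\otimes\nu+\tfrac1{56}\,g_O\otimes g.\tag{D4}$$

So $A^l$ has conditional law $\nu+h(x)g/28$ given $\bar A^j=x\in O$. Since $\int g_O=0$, it has conditional law $\nu$ given $\bar A^j=0$. Together with (D3) and $|\hat g|\le Le^{-u}$, this proves Assumption 4. No condition is required for $l=1$.

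**Step 4: Assumption 5.** Each entry is at least $\theta$, and at most $-\theta$, with probability at least $1/4$ each. By (4), $\|R_{jj}\|\ge\theta\arctan\theta/(4\pi)$.

Off-diagonal entries vanish outside the leading $9\times9$ block. Inside it, write $\langle R_{jl},v\rangle=\mathbb E[\zeta A^l]$ as in Appendix B, where $\zeta$ vanishes when entry $j$ is lost. Then (D3) and (D4) give
$$\|R_{jl}\|\le\Big|\int xg\Big|+\theta\int_O|g|\le\eta(\Delta_1+2).$$
For small $\eta$ we obtain $\|R\delta\|\ge\|\delta\|\,\theta\arctan\theta/(8\pi)$. Both models therefore belong to $\mathcal M$.

**Step 5: indistinguishability.** By (D1),
$$y=\beta\big(sV'+sY_1+sY_2+\text{sum of the fillers}\big)+b.$$
The variable $sV'$ is independent of $S$, and its law does not depend on $\sigma$. The observed row is one fixed function of $S$, $sV'$, $(sY_1,sY_2)$, the fillers, the permutation, the further entries and $b$. In their joint law, only the conditional law of $(sY_1,sY_2)$ given $S$ depends on $\sigma$.

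By (D2), the Kullback–Leibler divergence per row is at most
$$\chi^2\le2\iint(h(y_1)+h(y_2))^2p(y_1)p(y_2)\,\mathrm dy_1\mathrm dy_2\le\frac{16\eta^2}{\theta^2k}.$$
Take $\eta^2\le\theta^2/(32N)$. The divergence of all $Nk$ rows is then at most $1/2$. By Pinsker's inequality, so is their total variation distance.

The two parameters are $2\beta m/\theta$ apart. By Le Cam's two-point argument, any estimator errs by at least $\beta m/\theta$ with probability at least $1/4$ under one of the models. This proves (a) with $c_0=\beta^2\eta^2/(16\theta^2)$.

For (b), use instead the function $f$ of Lemma 1. Then $m>0$ and $h=0$, so the parameters differ while the observation laws coincide. ∎

## Appendix E Proof of Theorem 4

**(a) Upper bound.** We use a Carleman-type formula [21]. Put $\Omega=\sqrt{\log k}/\tau$, assumed at least one, and $E_\Omega=e^{\theta\Omega}\Omega^{-3/2}$. On $\mathbf C\setminus O$ let $q(z)=\sqrt{\theta^2-z^2}$ be the principal root, so that $\operatorname{Re}q(z)\ge|\operatorname{Im}z|$.

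For $|\omega|<\Omega$, apply Cauchy's formula to $e^{\mathrm i\omega z-\Omega q(z)}$ on large slit discs. The arcs contribute $o(1)$, since the function is bounded by $e^{-(\Omega-|\omega|)|\operatorname{Im}z|}$. The jumps across the slits give, uniformly for $t\in I$,
$$e^{\mathrm i\omega t-\Omega q(t)}=\lim_{r\to\infty}\frac1\pi\int_{\theta\le|x|\le r}e^{\mathrm i\omega x}\frac{\sin(\Omega\sqrt{x^2-\theta^2})}{|x-t|}\mathrm dx.$$
Multiply by $te^{\Omega q(t)}$ and integrate over $I$. This shows that the Fourier transform of $x\mathbb I_I-\psi$ vanishes on $(-\Omega,\Omega)$, where
$$\psi(x)=\mathbb I_O(x)\frac{\operatorname{sgn}x}\pi\sin\big(\Omega\sqrt{x^2-\theta^2}\big)\int_0^\theta\frac{2t^2e^{\Omega q(t)}}{x^2-t^2}\mathrm dt.$$

We claim that $|\psi(x)|\le CE_\Omega/x^2$. For the part $t\le\theta/2$, use $q(t)\le\theta-t^2/(2\theta)$ and $x^2-t^2\ge3x^2/4$. For $t>\theta/2$ we have $q(t)\le\sqrt3\theta/2$. Moreover, $|\sin(\Omega\sqrt{x^2-\theta^2})|/(x^2-t^2)$ is at most $\Omega/q(t)$, which is integrable in $t$, and is at most $4/(3x^2)$ when $|x|\ge2\theta$. The claim follows.

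For $f$ feasible in (2), Parseval's identity now gives
$$\int_Ixf\le\int_O|\psi f|+\frac{\|x\mathbb I_I-\psi\|_1}{2\pi}\int_{|\omega|\ge\Omega}e^{-\tau^2\omega^2/2}\mathrm d\omega\le CE_\Omega k^{-1/2}.$$

**(a) Lower bound.** Let $k$ be large, $\Lambda=\Omega-1-2\theta/\tau^2$, and $\chi$ as in Appendix A. Using a classical Chebyshev-type window, put
$$f(x)=c_1k^{-1/2}x\chi(x)\cosh\big(\Lambda\sqrt{\theta^2-x^2}\big).$$
The last factor is entire of exponential type $\Lambda$. It is bounded by one on $O$ and by $e^{\theta\Lambda}$ on $I$. Thus $\hat f$ is supported in $[-\Lambda-1,\Lambda+1]$, and
$$|\hat f|\le Cc_1e^{\theta\Lambda-\tau^2\Omega^2/2}\le Cc_1e^{-\tau^2(\Lambda+1)^2/2}.$$
So $f$ is feasible for a small constant $c_1$. On $I$ we have $xf\ge0$ and $q(x)\ge\theta-x^2/\theta$. Integrating over $|x|\le\Lambda^{-1/2}$ gives $\int_Ixf\ge c_2k^{-1/2}E_\Omega$, which proves (5).

It also follows that $x\mathbb I_O+\psi$, with $\Omega$ replaced by $\max\{1,\Omega\}$, satisfies Lemma 2 up to constant factors. It may therefore serve as $Q^{(k)}$ in DEGA.

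**(b) Upper bound.** On the slit strip $\{|\operatorname{Im}z|<a\}\setminus O$ define
$$\Theta_a(z)=\frac2\pi\arccos\frac{\cosh(\pi z/(2a))}{\cosh(\pi\theta/(2a))}.$$
The ratio has positive real part in the strip, is imaginary on its edges, and lies in $[1,\infty)$ exactly on $O$. Hence $\operatorname{Re}\Theta_a$ is harmonic with values in $(0,1)$. Its boundary values are $0$ on $O$ and $1$ on the edges. On $I$ it is at most $\Theta_a(0)=1-\gamma$.

Let $\|f\|_u\le1$ and $\int_O|xf|\le\varepsilon\le1$. Then $f$ is analytic and uniformly bounded on every strip of half-width $a'<a$, and its derivatives of each order are uniformly bounded on $\mathbf R$. Taylor's formula on intervals of length $\ell$ in $O$, with equivalence of norms for polynomials of degree below $n$, gives
$$\sup_O|f|\le C_n(\varepsilon/\ell+\ell^n).$$
Take $\ell=\varepsilon^{1/(n+1)}$. The two-constants theorem, with harmonic measure $1-\operatorname{Re}\Theta_{a'}$, yields $\sup_I|f|\le C\varepsilon^{(1-\Theta_{a'}(0))n/(n+1)}$. Taking $n$ large and $a'$ close to $a$, we obtain
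$$\sup_I|f|\le C_{\gamma'}\varepsilon^{\gamma'}\qquad\text{for every }\gamma'<\gamma.\tag{E1}$$
Hence $\Delta_k\le k^{-\gamma/2+o(1)}$.

**(b) Lower bound.** Let $\lambda=\frac12\log k$ and
$$f(z)=c_1k^{-1/2}ze^{-z^2}\cosh(\lambda\Theta_a(z)).$$
The function $\Theta_a$ only changes sign across $O$, so $f$ is analytic in the whole strip. There $|\cosh(\lambda\Theta_a)|\le\sqrt k$, and shifting the contour gives $|\hat f(\omega)|\le Cc_1e^{-a|\omega|}$. On $O$ we have $|\cosh(\lambda\Theta_a)|\le1$. Thus $f$ is feasible for small $c_1$. Since $xf\ge0$ on $I$ and $\Theta_a$ is continuous at zero, $\int_Ixf\ge k^{-\gamma/2-o(1)}$. ∎

## Appendix F Proof of Corollary 1

Fix an agent and omit its index. For $j\ne l$, the variable $\Gamma^l$ is independent of $(B,A^j)$. Hence Assumption 4 holds with $L=2$ and the Gaussian profile. By Theorems 1, 2 and 4, it suffices to prove Assumption 5 with $1/\mu$ polynomial in $M$. Constants below depend only on $\theta,\tau,K$.

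Let $\|\delta\|=1$ and $Y=\delta^\top A$, and suppose $\|R\delta\|\le\eta$ for some $\eta\in(0,1]$. Fix $j$. The probability $p_j=\mathbb P(o^j=1)$ is at least $\mathbb P(|\tau\Gamma^j|\ge\theta)$. Therefore $m_j=\mathbb E[Y\mid o^j=1]$ is $O(\sqrt M)$.

The signed measure $\mathbb E[(Y-m_j)\mathbb I(A^j\in\cdot\,)]$ has Fourier transform
$$e^{-\tau^2\omega^2/2}\,\mathbb E\big[(Y-\tau\delta_j\Gamma^j-m_j+\mathrm i\tau^2\delta_j\omega)e^{\mathrm i\omega B^j}\big].$$
It therefore has a density $f$, and by this formula and the fourth moment bound,
$$|\hat f(\omega)|\le C\sqrt Me^{-\theta|\omega|},\qquad|f'|\le C\sqrt M,\qquad\int x^2|f|\le C\sqrt M.$$

For the full test function, $(R\delta)_j=p_jF$, where $F(t)=\int_{x\ge t,\,|x|\ge\theta^j}f$. So $\|F\|_{\mathcal H}\le C\eta$, and $F'=-f$ in the interior of $O$. For $x\in O$, compare the averages of $F$ over two consecutive intervals in $O$ of length $\ell=\eta^{1/3}/2$, starting at $x$. This gives
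$$|f(x)|\le C\big((1+|x|)\eta\ell^{-2}+\sqrt M\ell\big)\le C\sqrt M(1+|x|)\eta^{1/3}.$$
Use this bound for $|x|\le\eta^{-1/12}$ and the second moment bound beyond. We obtain $\int_O|xf|\le C\sqrt M\eta^{1/12}$.

Apply (E1) to $f/(C\sqrt M)$ with $a=\theta$, for which $\gamma>1/4$. It yields $\sup_I|f|\le C\sqrt M\eta^{1/48}$. Consequently
$$|\operatorname{Cov}(Y,A^j)|=\Big|\int(x-\mathbb EA^j)f(x)\mathrm dx\Big|\le C\sqrt M\eta^{1/48},$$
and
$$\tau^2\le\operatorname{Var}Y=\sum_j\delta_j\operatorname{Cov}(Y,A^j)\le CM\eta^{1/48}.$$
Thus Assumption 5 holds with $\mu=(CM)^{-96}$. ∎
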